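\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Minimax Optimal Deterministic Best-First Search: Explorable Heap Selection in $\Theta(T\log T)$ Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lipschitzian global optimization with a predetermined query rule, like branch-and-bound in general, repeatedly opens the lowest scored node of a binary tree. To open $T$ nodes, this rule may cross $\Theta(T^2)$ edges and store $\Theta(T)$ candidates. In 1986, Karp, Saks and Wigderson found the $T$ best nodes deterministically with $T\exp(O(\sqrt{\log T}))$ moves. We show that the deterministic complexity of their problem is $\Theta(T\log T)$. Our algorithm opens only $(1+\delta)T$ nodes, for any fixed $\delta>0$, and need not know $T$. The matching lower bound allows unlimited memory, which answers, for deterministic algorithms, a question of Borst, Dadush, Huiberts and Kashaev. We also give a deterministic algorithm with $O(T\log^3T)$ time and $O(\log T)$ words of memory, the bounds that they obtained with randomization.
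\end{abstract}

\section{Introduction}

Many global optimization methods rest on one principle: keep a lower estimate of the objective on every part of the domain, and refine the part where the estimate is lowest. Piyavskii \cite{piyavskii} and Shubert \cite{shubert} obtain the estimates from a lower envelope, which is expensive to minimize in several variables. A cheaper option is to fix a tree of cells in advance and attach one score to each cell \cite{munos,gg22}. Gokcesu and Gokcesu \cite{gg23} show that such a rule, with a Lipschitzian score, is minimax optimal for H\"older continuous objectives.

The motivation of \cite{gg23} is computational, and it leaves two costs in place. The candidates are stored as binary strings in a list that grows with every query. Moreover, consecutive queries may be far apart in the tree, so that many bisections must be undone and redone between them. Neither cost comes from the objective. Both come from the best-first order, and they matter most in branch-and-bound methods where each node is solved from a warm start at a neighbor \cite{borst}. We ask how much of them is unavoidable.

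Karp, Saks and Wigderson \cite{ksw} formalized this question. A walker moves along the edges of an infinite heap-ordered binary tree and must find the $T$-th smallest key. They gave algorithms with $T\exp(O(\sqrt{\log T}))$ moves: a deterministic one with $O(\log^{2.5}T)$ memory, and a randomized one with $O(\sqrt{\log T})$ memory. If jumps are free, $O(T)$ time suffices \cite{frederickson}.

The closest work to ours is by Borst, Dadush, Huiberts and Kashaev \cite{borst}, who named the problem \emph{explorable heap selection}. They achieved $O(T\log^3T)$ expected time with $O(\log T)$ memory. Their analysis needs randomization, and keys that are fixed before the run. They also proved an $\Omega(T\log T/\log\log T)$ lower bound for that amount of memory, and asked whether a superlinear lower bound holds when memory is unrestricted. To our knowledge, the deterministic bound of \cite{ksw} has not been improved.

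We prove three results.
\begin{itemize}
\item A deterministic algorithm opens the $T$ best nodes with $O(\delta^{-1}T\log T)$ moves, while opening only $\lceil(1+\delta)T\rceil$ nodes in total (Theorem~\ref{thm:upper}).
\item Every deterministic algorithm needs $\Omega(T\log T)$ moves, whatever its memory and computing power (Theorem~\ref{thm:lower}).
\item $O(T\log^3T)$ time and $O(\log T)$ memory can be achieved together without randomization (Theorem~\ref{thm:space}).
\end{itemize}

Section~\ref{sec:pre} defines the model and relates it to H\"older optimization. Section~\ref{sec:alg} describes the main algorithm. Section~\ref{sec:travel} bounds its travel and proves that the bound is minimax optimal. Section~\ref{sec:space} treats logarithmic storage.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
A \emph{heap} is the infinite rooted binary tree with distinct real keys $\kappa(v)$ that increase from parent to child. A walker starts at the root and sees the key of the node that it occupies. A \emph{move} takes it to the parent, the left child or the right child. The selection problem is to output the $T$-th smallest key.
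\end{definition}

The \emph{travel} of an algorithm is its number of moves. As in \cite{borst}, a memory word holds one key or one $O(\log T)$-bit integer, and the walker's own position takes no memory. Our algorithms use keys only through comparisons.

To \emph{expand} a node is to visit both of its children and return, which takes four moves. We keep the set $E$ of expanded nodes closed under taking ancestors. The \emph{frontier} $F$ consists of the unexpanded children of nodes in $E$. Initially $E=\emptyset$ and $F$ contains only the root. Best-first search always expands the smallest frontier key. When the small keys alternate between two long paths, its travel is $\Theta(T^2)$.

The method of \cite{gg23} fits this model as follows. Let $f$ be defined on an $n$-dimensional box and satisfy
\[
|f(x)-f(y)|\le C\|x-y\|^\alpha,\qquad 0<\alpha<1.
\]
The nodes are boxes obtained by repeated bisection. The initial box is shaped so that a node $v$ of depth $h$ has half-diagonal $r_v=V2^{-h/n}$. Expanding $v$ evaluates $f$ at its center $x_v$ and gives both children the score $f(x_v)-C_0r_v$, where $C_0>0$ is a parameter. The root has score $-\infty$.

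Let $\beta(v)$ be the largest score on the path from the root to $v$, and let $\epsilon_0=\sup_{r\ge0}(Cr^\alpha-C_0r)$. Then $f\ge\beta(v)-\epsilon_0$ on the box $v$, so every frontier provides the \emph{certificate}
\begin{equation}\label{eq:cert}
\min f\ \ge\ \min_{u\in F}\beta(u)-\epsilon_0 .
\end{equation}
Ordering the nodes by $\beta$, then by depth, and then by their binary strings gives a heap order.

\section{The Algorithm}\label{sec:alg}

To save travel, we must sometimes expand a nearby node although a distant one has a smaller key. We allow this in proportion to the length of the depth-first tour that precedes the neglected node.

\begin{definition}
Let $t=|E|$. The left-to-right depth-first tour of $E\cup F$ has $4t$ moves. The \emph{position} $p(u)$ is the number of its moves up to the first arrival at $u$. For $u\in F$, set
\begin{align*}
w(u)&=|\{v\in E:\kappa(v)>\kappa(u)\}|,\\
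s(u)&=p(u)-Kw(u),
\end{align*}
where $K$ is a parameter. We call $s(u)$ the \emph{slack} of $u$. The \emph{anchor} is
\begin{equation}\label{eq:anchor}
a=\max_{u\in F}\big(p(u)-2s(u)\big)=\max_{u\in F}\big(2Kw(u)-p(u)\big).
\end{equation}
A frontier node is a \emph{record} if its key is smaller than the keys of all frontier nodes on its left.
\end{definition}

For $u\in F$, let $\bar u$ be the frontier node of smallest key among $u$ and those on its left. It is a record, and
\begin{equation}\label{eq:dom}
p(\bar u)\le p(u),\qquad w(\bar u)\ge w(u).
\end{equation}
The first inequality is strict unless $\bar u=u$, so every maximizer in \eqref{eq:anchor} is a record.

The algorithm takes an integer $K\ge5$ and repeats the following \emph{phase}.
\begin{enumerate}
\item Compute the anchor $a$ and a maximizer $u_*$ in \eqref{eq:anchor}. Set the \emph{scale} $\sigma=p(u_*)-a=2s(u_*)$. These values of $a$ and $\sigma$ are used throughout the phase.
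\item If $\sigma<8K$, expand the rightmost record whose slack is less than $4K$, and end the phase. Such a phase is \emph{short}.
\item Otherwise, let $B=[a+\sigma/4,\ a+4\sigma]$. Repeatedly expand the leftmost record whose current position lies in $B$. Stop after $\lfloor\sigma/(8K)\rfloor$ expansions, or earlier if $B$ contains no record. The phase is \emph{full} in the first case and \emph{clearing} in the second.
\end{enumerate}
Between expansions, the walker takes the shortest path.

\begin{remark}
The node $u_*$ is eligible in whichever step applies, so every phase makes at least one expansion. The algorithm does not use $T$. It stores the explored tree, and we charge it only for its moves.
\end{remark}

\begin{lemma}\label{lem:step}
Expanding a record $x$ has the following effects.
\begin{enumerate}
\item[(i)] Frontier nodes on the left of $x$ keep their position, their value of $w$ and their record status.
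\item[(ii)] For a frontier node $u$ on the right of $x$, the position increases by $4$. The value $w(u)$ increases by $1$ if $\kappa(u)<\kappa(x)$ and is otherwise unchanged.
\item[(iii)] The children of $x$ get the positions $p(x)+1$ and $p(x)+3$, and their values of $w$ are at most $w(x)$.
\end{enumerate}
\begin{proof}
The expansion inserts four moves into the tour at $x$. The frontier nodes on the left of $x$ have larger keys than $x$, since $x$ is a record. So do its children, by the heap order. Hence $x$ is not counted in $w$ for any of these nodes, and each expanded node counted for a child was already counted for $x$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:slack}
All slacks remain nonnegative. Consequently, after $t$ expansions, $E$ contains the $\lceil(1-4/K)t\rceil$ nodes of smallest key.
\begin{proof}
The root starts with slack $0$. By Lemma~\ref{lem:step}, children inherit at least the slack of their parent. Any other node loses at most $K$ per expansion, and only when its key is smaller than the expanded one.

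Suppose that a short phase expands $x$, and let $u\in F$ have $\kappa(u)<\kappa(x)$. Then $\bar u$ is a record on the right of $x$. By \eqref{eq:dom} and the choice of $x$, we have $s(u)\ge s(\bar u)\ge4K$ before the expansion, which suffices.

In any other phase, the frontier nodes with position below $a+\sigma/4$ are unaffected. By \eqref{eq:anchor}, the others start with $s(u)\ge(p(u)-a)/2\ge\sigma/8$. At most $\sigma/(8K)$ expansions are made, so no slack becomes negative.

Finally, let $u$ have the smallest frontier key. Every node with a smaller key has been expanded, and there are $t-w(u)$ of them. Since $s(u)\ge0$, we have $w(u)\le p(u)/K\le4t/K$.
\end{proof}
\end{lemma}

\section{Travel Analysis}\label{sec:travel}

In each phase, the walker works within $O(\sigma+K)$ positions of the anchor. We therefore bound the motion of the anchor and the sum of the scales.

\begin{lemma}\label{lem:anchor}
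If \eqref{eq:anchor} is evaluated after every expansion, its total variation over the first $t$ expansions is at most $5Kt$.
\begin{proof}
By Lemma~\ref{lem:step}, one expansion raises the anchor by at most $2K$. It starts at $0$ and ends at $-4t$ or above. Its total variation is thus at most $4Kt+4t$.
\end{proof}
\end{lemma}

A full phase pays for its scale with its own expansions. A clearing phase may not, but it cannot be repeated soon at a similar scale.

\begin{lemma}\label{lem:clear}
Let a clearing phase have anchor $a$ and scale $\sigma$. Let a later phase have anchor $a'$ and scale $\sigma'\in[\sigma/2,2\sigma]$. If $e$ expansions are made between the two phases, then
\[
|a'-a|+Ke\ \ge\ \sigma/8 .
\]
\begin{proof}
At the end of the clearing phase, take any $u\in F$ with $p(u)\le a+4\sigma$. Since $B$ contains no record, $p(\bar u)<a+\sigma/4$. Hence $\bar u$ was in the frontier at the start of the phase, with the same $p$ and $w$. From \eqref{eq:dom} and \eqref{eq:anchor},
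\[
2Kw(u)\le2Kw(\bar u)\le a+p(\bar u)\le2a+\sigma/4 .
\]
By Lemma~\ref{lem:step}, the maximum of $w$ over frontier nodes with position at most $a+4\sigma$ grows by at most $1$ per expansion.

We may assume that $a'-a\le2\sigma$. The maximizer $u'$ of the later phase then has $p(u')=a'+\sigma'\le a+4\sigma$. Therefore
\[
2a'+\sigma'=a'+p(u')=2Kw(u')\le2a+\sigma/4+2Ke .
\]
Since $\sigma'\ge\sigma/2$, this gives $\sigma/4\le2(a-a')+2Ke$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:sum}
For $t\ge2$, the scales of the phases that contain the first $t$ expansions sum to $O(Kt\log t)$.
\begin{proof}
Every scale satisfies $\sigma=2s(u_*)\le8t$, which covers the last, possibly unfinished, phase. A short or full phase has scale at most $16K$ times its number of expansions. These phases contribute at most $16Kt$.

Group the clearing phases by the interval $[2^j,2^{j+1})$ that contains their scale. There are $O(\log t)$ groups. Apply Lemma~\ref{lem:clear} to consecutive members of one group and sum. By Lemma~\ref{lem:anchor}, the scales in the group, except for the last, sum to at most $8(5Kt+Kt)$. The last is at most $8t$.
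\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $0<\delta\le1$ and $K=\lceil4+4/\delta\rceil$. For every heap and every $T\ge2$, the first $\lceil(1+\delta)T\rceil$ expansions include the $T$ nodes of smallest key and take $O(\delta^{-1}T\log T)$ moves. In particular, deterministic selection needs only $O(T\log T)$ moves.
\begin{proof}
The first claim follows from Lemma~\ref{lem:slack}, since $1-4/K\ge1/(1+\delta)$.

Let $t=\lceil(1+\delta)T\rceil$. Let $x_i$ be the $i$-th expanded node and $p_i$ its position at that time. Expanding $x_i$ does not change its position, so the next tour joins $x_i$ and $x_{i+1}$ in $|p_{i+1}-p_i|$ moves.

Within a phase, the $p_i$ increase, by Lemma~\ref{lem:step}. They also lie in $[a,\,a+4\sigma+8K]$. For a short phase, this holds because
\[
a\le p(u_*)\le p(x_i)\le a+2s(x_i)<a+8K .
\]
Insert the anchor of each phase before and after that phase's terms in the sequence $(p_i)$. The triangle inequality and Lemma~\ref{lem:anchor} give
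\[
\sum_{i<t}|p_{i+1}-p_i|\le5Kt+2\sum_{\text{phases}}(4\sigma+8K).
\]
There are at most $t$ phases, so this is $O(Kt\log t)$ by Lemma~\ref{lem:sum}. The expansions themselves add $4t$ moves.
\end{proof}
\end{theorem}

We now show that the logarithm is necessary. At each of $\Theta(\log T)$ scales, an adversary offers two distant places to explore. If the walker stays too long in one of them, its recent work is made useless. The loss is large enough to cancel the nodes needed to set up the same choice again.

\begin{theorem}\label{thm:lower}
For every $T\ge10$ and every deterministic selection algorithm, there is a heap on which the algorithm makes at least
\[
\frac{T}{10}\left\lfloor\log_4\frac{T}{10}\right\rfloor
\]
moves. Hence Theorem~\ref{thm:upper} is minimax optimal for fixed $\delta$.
\begin{proof}
Set $H=\lfloor\log_4(T/10)\rfloor$ and $b_j=5\cdot4^j$, so that $b_H\le T/2$.

\emph{Modules.} A module of level $0$ at a node $r$ \emph{owns} the infinite leftmost path from $r$. A module of level $j\ge1$ at $r$ owns $r$ and two \emph{arms}, which are the first $4^j$ nodes of the leftmost paths from the two children of $r$. Its two \emph{sides} are the full subtrees rooted at these children. When the module is created, two submodules of level $j-1$ are created recursively, at the nodes that follow the arms on these paths.

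Let $N_j$ count the nodes owned by modules of positive level in one such creation. Then $N_0=0$ and $N_j=1+2\cdot4^j+2N_{j-1}$, so
\begin{equation}\label{eq:size}
N_j\le b_j .
\end{equation}

The adversary begins with a module of level $H$ at the root. It will retire some modules and replace them, and the others are called \emph{live}. The \emph{skeleton} consists of the nodes owned by live modules and all their ancestors.

\emph{The adversary.} It keeps a stack of visited nodes and assigns each key at the first visit. A node outside the skeleton gets a key larger than all keys assigned so far. A skeleton node is pushed on the stack. Its key is larger than all stack keys and smaller than all other assigned keys.

After a push, suppose that the top $b_j$ entries all lie in one side of a live module $\mathcal M$ of level $j\ge1$. The adversary picks one such module and \emph{restarts} it:
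\begin{enumerate}
\item Pop these $b_j$ entries. Their keys do not change.
\item In the other side of $\mathcal M$, choose an unvisited skeleton node $r'$ with a visited parent. One exists, because that side contains an infinite skeleton path.
\item Retire $\mathcal M$ and all modules below it in the hierarchy. In its place, create a module of level $j$ at $r'$.
\end{enumerate}

The following hold after each visit has been processed.
\begin{enumerate}
\item[(a)] Every live module of level $j\ge1$ has one live submodule of level $j-1$ below each arm. Every unvisited skeleton node is owned by a live module.
\item[(b)] Keys increase up the stack, and all other assigned keys exceed the stack keys.
\item[(c)] Every visited skeleton node is on the stack.
\item[(d)] No side of a live module of level $j$ contains $b_j$ consecutive stack entries.
\end{enumerate}
Properties (a) and (b) follow from the rules. By (a), live modules own disjoint sets of nodes, and two of them lie in disjoint subtrees unless one is below the other. For (c), the skeleton after a restart avoids the popped side, and its new nodes are unvisited. For (d), a restart leaves a prefix of the stack as it was before the last push, and the new modules contain no visited node.

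By (c), the parent of a pushed node is on the stack. The assigned keys therefore respect the heap order, and every finite play extends to a heap.

\emph{The end of the play.} Suppose that the algorithm halts with $k<T$ stack entries. Choose an unvisited skeleton node with a visited parent. Give $T-k$ nodes on a downward path from it increasing keys just above the top of the stack, and give all remaining nodes large keys. The last key on that path is the $T$-th smallest, and we may choose it to differ from the output. Thus a correct algorithm cannot halt before the stack has $T$ entries. If it never gets there, arbitrarily long plays exist and we are done. Otherwise, stop at the first time that a processed visit leaves $T$ entries.

\emph{Net growth at every level.} Let $P_j$ be the number of pushes of nodes owned by modules of level $j$. Let $R_j$ be the number of restarts at level $j$, with $R_0=0$. Define
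\[
X_k=\sum_{j=0}^{k}(P_j-b_jR_j),\qquad\text{so that } X_H=T .
\]
A module of level above $k$ comes from the initial creation or from a restart of level above $k$. By \eqref{eq:size}, we have $\sum_{j>k}P_j\le b_H+\sum_{j>k}b_jR_j$. Hence
\begin{equation}\label{eq:net}
X_k\ge T-b_H\ge T/2\qquad(0\le k\le H).
\end{equation}

\emph{Travel at every level.} Take any module $\mathcal M$ of level $j\ge1$ that was ever live. Let $x(\mathcal M)$ be the number of pushes minus the number of popped entries that are due to modules strictly below $\mathcal M$. By (a), the sum of $x(\mathcal M)$ over all modules of level $j$ is $X_{j-1}$.

Consider the stack just before the restart that retires $\mathcal M$, or at the end if there is none. Call an entry \emph{deep} if it lies below the last node of an arm of $\mathcal M$. Until this moment, only restarts of modules below $\mathcal M$ could remove deep entries. So there are at least $x(\mathcal M)$ of them.

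Split the entries in each side of $\mathcal M$ into maximal blocks of consecutive stack entries. By (d), a block has at most $b_j$ entries. Hence at least $x(\mathcal M)/b_j$ blocks contain a deep entry. The entry that precedes a block lies outside the block's side, and the stack is ordered by time of first visit. Between the first visits to that entry and to the deep entry, the walker descends a whole arm. These time intervals are disjoint for different blocks.

Consequently, at least $4^jx(\mathcal M)/b_j=x(\mathcal M)/5$ moves enter arm nodes of $\mathcal M$ while it is live. No move is counted for two modules, since live modules own disjoint sets. By \eqref{eq:net}, the travel is at least
\[
\frac15\sum_{j=1}^HX_{j-1}\ge\frac{HT}{10}.\qedhere
\]
\end{proof}
\end{theorem}

\begin{remark}
The proof also applies to always-correct randomized algorithms when the adversary may assign keys during the run. It makes no claim about randomized algorithms on a heap fixed in advance. It concerns general heaps, and we do not claim that the hard heaps arise from H\"older objectives.
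\end{remark}

\begin{corollary}
Run the algorithm of Theorem~\ref{thm:upper} on the optimization tree of Section~\ref{sec:pre}. After $\lceil(1+\delta)T\rceil$ evaluations and $O(\delta^{-1}T\log T)$ moves, its certificate \eqref{eq:cert} is at least as large as that of any $T$ expansions of this tree, for every objective. If $C_0=CV^{\alpha-1}T^{(1-\alpha)/n}$, its best evaluation is within $5CV^\alpha T^{-\alpha/n}$ of $\min f$.
\begin{proof}
Any $T$ expansions leave one of the $T+1$ smallest nodes in the frontier, while our frontier contains none of the $T$ smallest. This proves the first claim.

The second uses the score estimate of \cite{gg23}. Every box that contains a minimizer has $\beta\le\min f+\epsilon_0$. There are infinitely many such boxes, so the $T$ smallest nodes satisfy the same bound. One of them has depth at least $\lfloor\log_2T\rfloor$. Its parent $v$ has been evaluated, and
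\[
f(x_v)\le\min f+\epsilon_0+C_0V(4/T)^{1/n}.
\]
For the stated $C_0$, we have $Cr^\alpha\le C_0r$ whenever $r\ge VT^{-1/n}$. Thus $\epsilon_0\le CV^\alpha T^{-\alpha/n}$, and the claim follows.
\end{proof}
\end{corollary}

The corollary concerns certificates and simple regret. It does not bound the cumulative regret of the extra evaluations.

\section{Logarithmic Storage}\label{sec:space}

We now remove the list of candidates. As in \cite{ksw,borst}, a recursive search on a part of the tree proposes keys, and a truncated depth-first search tests them. Here the parts are halves of the depth-first tour, and only one half is searched at a time. The whole state is then a single chain of paused searches.

Each edge gives a downward and an upward \emph{arc}, and the arcs of the infinite tree are linearly ordered in depth-first order. An arc is \emph{$L$-active} if its upper endpoint has key at most $L$. Each node with key at most $L$ thus accounts for four active arcs. The walker can pass from an active arc to the next or previous one with $O(1)$ moves and words. An arc is stored as its direction and the key of its lower endpoint.

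\begin{definition}
A \emph{segment} for $L$ is an interval $I$ of arcs, each end of which is either an end of the whole order or a cut immediately after an $L$-active arc. For $\lambda\ge L$, let $|I|_\lambda$ be the number of $\lambda$-active arcs in $I$, which may be infinite. A \emph{leaf} of $I$ at $L$ is a node with key above $L$ whose upward arc is $L$-active and lies in $I$.
\end{definition}

The inactive arcs of $I$ are exactly the arcs below its leaves. If $I$ has no leaf, then $|I|_\lambda$ is the same for all $\lambda\ge L$. From the start of $I$, the walker can test whether $|I|_\lambda\le m$, and return, with $O(m)$ moves.

Fix $T\ge2$, and set
\[
q=\lceil\log_{4/3}(5T)\rceil+1\ge7,\qquad Q=q^2 .
\]
A \emph{stream} is started on a pair $(I,L)$, where $I$ has a leaf and $|I|_L$ is finite. It keeps its own copy of $L$. We call $|I|_L$ its \emph{size}, and it initializes a counter $y$ to this size. To \emph{accept} a key $\lambda$, it sets $L=\lambda$. If now $|I|_L\ge(1+1/Q)y$, it also sets $y=|I|_L$, outputs $L$, and pauses until another output is requested.

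A stream repeats the following steps.
\begin{enumerate}
\item Let $m=|I|_L$. If $m<Q$, accept the smallest key of a leaf of $I$, which adds $4$ to the size, and repeat this step.
\item Otherwise, begin an \emph{epoch}. Cut $I$ into $I_1$ and $I_2$ after its $\lfloor m/2\rfloor$-th active arc.
\item Do the following for $i=1$ and then for $i=2$. If $I_i$ has no leaf, set $\lambda_i=\infty$. Otherwise, start a child stream on $I_i$ with the current $L$. Request its outputs $\lambda$ one at a time, and accept them as long as $|I|_\lambda\le9m/8$. Let $\lambda_i$ be the first output that fails this test, and discard the child with its descendants.
\item Accept $\min(\lambda_1,\lambda_2)$, which ends the epoch.
\end{enumerate}
Every acceptance increases the size, and a completed epoch raises it above $9m/8$. Whenever a stream starts, pauses or resumes, the walker is at the start of its segment. A parent reaches the start of $I_i$, and returns from it, along its own active arcs with $O(m)$ moves.

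The top stream, of depth $0$, runs on the set of all arcs with $L$ equal to the key of the root. We stop at its first output of size at least $4T$.

\begin{lemma}\label{lem:depth}
Every stream has depth at most $q-1$, and every request for an output terminates. The final output has rank between $T$ and $6T$.
\begin{proof}
Before any acceptance, the size is less than $(1+1/Q)y$. For the top stream, this is less than $5T$. A child is run only from a key that its parent holds, so its counter satisfies $y\le\lceil m/2\rceil+m/8$. Since $m\ge Q\ge49$, the child's size before any acceptance is at most $3m/4$. This gives the depth bound.

Let $\rho_h=5(1+1/Q)^{q-h}$. We show by downward induction on the depth $h$ that requests terminate, and that an acceptance leaves size at most $\rho_hy$, where $y$ is the counter before it.

An acceptance in Step 1 or Step 3 multiplies the size by at most $5$. For Step 4, the counter of child $i$ before its rejected output was at most $|I_i|_L$. The induction hypothesis gives $|I_i|_{\lambda_i}\le\rho_{h+1}|I_i|_L$, and a half without leaves does not grow. Hence
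\[
|I|_{\min(\lambda_1,\lambda_2)}\le\rho_{h+1}|I|_L .
\]
In all cases, the new size is at most $\rho_{h+1}(1+1/Q)y=\rho_hy$. Each acceptance is reached in finite time and increases the size, so requests terminate.

Finally, $\rho_0\le5e^{1/q}<6$, and the size of the top stream is four times the rank of $L$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:cost}
All streams together make $O(Tq^3)$ moves.
\begin{proof}
The last action of each stream $S$ is an acceptance with an output. Let $m_S$ be its initial size, and let $m_S+g_S$ be its size just before this last acceptance. Let $M_h$ and $G_h$ be the sums of $m_S$ and $g_S$ over all streams of depth $h$.

\emph{Initial sizes.} Let the epochs of $S$ begin at sizes $m_1,m_2,\dots$. For $k\ge2$, we have $m_k\ge9m_{k-1}/8$, that is, $m_k\le9(m_k-m_{k-1})$. Therefore
\begin{equation}\label{eq:epochs}
\sum_km_k\le m_S+9g_S .
\end{equation}
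The initial sizes of the children in epoch $k$ sum to at most $m_k$ plus the growth of $S$ in that epoch before its last child starts. These growths sum to at most $g_S$. Hence
\begin{equation}\label{eq:M}
M_{h+1}\le M_h+10G_h .
\end{equation}

\emph{Growth.} For a child $S'$ of $S$, let $y'$ be its counter before its last output. Then $m_{S'}+g_{S'}\le(1+1/Q)y'$, so
\[
g_{S'}\le(1+1/Q)(y'-m_{S'})+m_{S'}/Q .
\]
All earlier outputs of $S'$ were accepted by $S$. None was the last acceptance of $S$, because $S'$ was resumed afterwards. Together they raised the size of $S$ by at least $y'-m_{S'}$. These differences thus sum to at most $g_S$ over all children, and
\begin{equation}\label{eq:G}
G_{h+1}\le(1+1/Q)G_h+M_{h+1}/Q .
\end{equation}

Set $Z_h=G_h+M_h/q$. By \eqref{eq:M} and \eqref{eq:G},
\begin{align*}
Z_{h+1}&\le\Big(1+\frac{10}q+\frac{11}{q^2}\Big)G_h+\Big(1+\frac1q\Big)\frac{M_h}q\\
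&\le\Big(1+\frac{12}q\Big)Z_h .
\end{align*}
Since $Z_0\le5T$ and $h<q$, we get $G_h=O(T)$ and $M_h=O(qT)$.

\emph{Moves.} We count the moves of $S$ without those of its children. Step 1 costs $O(Q)$ and adds $4$ to the size. An accepted output in Step 3 costs $O(m)$ and adds at least $\lfloor m/2\rfloor/Q$. Both cost $O(Q)$ per unit of growth. By the proof of Lemma~\ref{lem:depth}, an acceptance multiplies the size by less than $6$. Hence the rest of epoch $k$ costs $O(m_k)$, and the last acceptance of $S$ costs $O(m_S+g_S)$.

By \eqref{eq:epochs}, the stream makes $O(Qg_S+m_S)$ moves. This is $O(QT)$ for each of the at most $q$ depths.
\end{proof}
\end{lemma}

To pass from an approximate rank to the exact one, we use the multi-pass filtering of \cite{mp}, with the following case of the quantile summary of Greenwald and Khanna \cite{gk}. A deterministic comparison-based algorithm can read $N$ keys once, using $O(\log N)$ words and $O(\log N)$ time per key, and return one whose rank is within $N/8+1$ of $N/2$.

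\begin{theorem}\label{thm:space}
A deterministic algorithm finds the $T$-th smallest key of any heap with $O(T\log^3T)$ moves and time, using $O(\log T)$ words.
\begin{proof}
At most one stream of each depth exists at any time. Each stores $O(1)$ words and runs in time proportional to its moves. By Lemmas~\ref{lem:depth} and~\ref{lem:cost}, we obtain a key $L$ of rank between $T$ and $6T$ within the stated bounds.

One walk along the $L$-active arcs lists the keys up to $L$ with $O(T)$ moves. Keep an interval of keys that contains the answer. Use one walk to feed the keys in this interval to the quantile summary, and a second walk to compute the rank of the returned key. Either this key is the answer, or a constant fraction of the keys in the interval can be removed. After $O(\log T)$ rounds, the answer is found.
\end{proof}
\end{theorem}

\begin{remark}
With unrestricted memory, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the deterministic travel up to a constant factor. With $O(\log T)$ words, our results place it between $T\log T$ and $T\log^3T$, and we do not know the exact order.
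\end{remark}

\begin{thebibliography}{10}

\bibitem{piyavskii}
S.~A. Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~12, no.~4, pp. 57--67, 1972.

\bibitem{shubert}
B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM Journal on Numerical Analysis}, vol.~9, no.~3, pp. 379--388, 1972.

\bibitem{munos}
R.~Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{gg22}
K.~Gokcesu and H.~Gokcesu, ``Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions,'' arXiv:2206.02383, 2022.

\bibitem{gg23}
K.~Gokcesu and H.~Gokcesu, ``Efficient Lipschitzian global optimization of H\"older continuous multivariate functions,'' arXiv:2303.14293, 2023.

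\bibitem{borst}
S.~Borst, D.~Dadush, S.~Huiberts, and D.~Kashaev, ``A nearly optimal randomized algorithm for explorable heap selection,'' in \emph{Integer Programming and Combinatorial Optimization}, 2023. Full version: arXiv:2210.05982.

\bibitem{ksw}
R.~M. Karp, M.~Saks, and A.~Wigderson, ``On a search problem related to branch-and-bound procedures,'' in \emph{27th Annual Symposium on Foundations of Computer Science}, 1986, pp. 19--28.

\bibitem{frederickson}
G.~N. Frederickson, ``An optimal algorithm for selection in a min-heap,'' \emph{Information and Computation}, vol. 104, no.~2, pp. 197--214, 1993.

\bibitem{mp}
J.~I. Munro and M.~S. Paterson, ``Selection and sorting with limited storage,'' \emph{Theoretical Computer Science}, vol.~12, no.~3, pp. 315--323, 1980.

\bibitem{gk}
M.~Greenwald and S.~Khanna, ``Space-efficient online computation of quantile summaries,'' in \emph{ACM SIGMOD International Conference on Management of Data}, 2001, pp. 58--66.

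\end{thebibliography}
\end{document}
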